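# The Price of Delay in Cooperative Stochastic Bandits with Constrained Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In the feedback-constrained cooperative bandit model of Yang et al., agents with total action rate $\Theta$ play one $K$-armed stochastic bandit, and each agent observes rewards only on its local arms. If messages take $D$ rounds, one expects the regret to grow by about $\Theta D$, the number of pulls made while a message is in transit. We show that this can fail, and we determine the worst-case loss. Let $R_D(T)$ be the minimax regret when the agents know the system, the delay and the horizon $T$, and share randomness. Consider all systems with $K$ arms, all horizons, and all delays long enough for every agent to act once. For large $K$, the supremum of $R_D(T)/(R_0(T)+\Theta D)$ is of order $\log\log K/\log\log\log K$. Moreover, for $\log\log K\le a\le(\log K)^c$, with $c>0$ a universal constant, the least $b$ for which $R_D(T)\le aR_0(T)+b\,\Theta D$ always holds is of order $\log\log K/\log a$.

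## 1 Introduction

Delayed feedback is usually cheap in stochastic multi-armed bandits. For a single learner with delay $D$, Joulani et al. [7] obtained the usual logarithmic regret plus $O(KD)$, and Lancewicki et al. [10] removed the factor $K$ from the delay term. In cooperative bandits, delay arises from communication, and it has been studied with both adversarial [5] and stochastic [11] rewards. Other works give each agent its own set of arms and ask it to compete with the best arm in that set [13, 4].

This paper concerns the *Feedback-constrained Cooperative Multi-agent MAB* (`FC-CMA2B`) of Yang et al. [14]. Here every agent competes with the best global arm and may pull any arm, but it observes rewards only on a local subset. An agent therefore cannot learn alone, and delay matters more. Theorem 3 of [14] reports a gap-dependent bound for their algorithm `AAE-LCB` whose delay terms include
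$$KD\sum\nolimits_i\Theta_i\Delta_i+\Theta D .$$
Here $\Theta$ is the total action rate, $\Theta_i$ is the rate of the agents that observe arm $i$, and $\Delta_i$ is the gap of that arm. We ask how far this dependence can be improved. The natural target is the optimal delay-free regret of the same system plus $\Theta D$, up to a constant factor.

The obstacle comes from overlapping local sets. An agent that covers many arms is useful only after agents with smaller sets have told it where to look. Its findings then direct agents with still larger sets. Each hand-off costs one delay, and most agents keep pulling suboptimal arms until the last one is complete.

The closest earlier results count rounds of adaptivity in best-arm identification. When any sample can be spent on any arm, about $\log^*K$ rounds suffice for the optimal worst-case sample complexity [1]. Tao et al. [12] and Karpov and Zhang [8] prove tradeoffs between rounds and time in collaborative learning, using many scales of gaps and, in [8], agent-dependent means. Our hard instances have one constant gap and common means, so the difficulty comes from who can observe which arm.

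**Contributions.** Let $R_D(T)$ be the minimax regret of a known system with delay $D$, and let $\omega$ be its largest inter-round gap.

*A lower bound from nested local sets.* We construct a system of at most $3K$ unit-rate agents on which $R_D(T)\le aR_0(T)+b\,\Theta D$ can hold for all $D\ge1$ and $T$ only if $b=\Omega(\log\log K/\log 2a)$. This applies for large $K$ and $1\le a\le(\log K)^c$. In particular, keeping the delay-free term optimal up to a constant forces a delay term of order at least $\Theta D\log\log K$.

*An upper bound for every system.* We extract a sampling plan from a near-optimal delay-free algorithm and give an algorithm, `Relay-LCB`, that executes the plan with few hand-offs. For $D\ge\omega$, it matches the lower bound whenever $a\ge\log\log K$. It also shows that the worst-case value of $R_D(T)/(R_0(T)+\Theta D)$ is of order $\log\log K/\log\log\log K$.

## 2 Problem Setup

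**`FC-CMA2B` with delays.** There are $K\ge2$ Bernoulli arms $\mathcal K=\{1,\dots,K\}$ with unknown means $\mu(i)$, the largest being $\mu^*$. Agent $j$ has a local set $\mathcal K_j\subseteq\mathcal K$ and acts in rounds $\omega_j,2\omega_j,\dots$, where $\omega_j\in\mathbb N^+$. Its action rate is $\theta_j=1/\omega_j$. When it acts, it pulls any arm and collects an independent reward, which it observes only if the arm is local. Every arm is local to some agent. We call the family $(\mathcal K_j,\omega_j)_j$ a *system*.

An observation made in round $t$ is available to its owner from round $t+1$ and to all other agents from round $t+D+1$. Thus $D=0$ is the basic model of [14]. Messages are unrestricted. The agents know the system, $D$ and the horizon $T$, and they share a random seed.

The regret is the expected sum of $\mu^*-\mu(I)$ over all pulls $I$ in rounds $1,\dots,T$. The minimax regret $R_D(T)$ is its infimum over algorithms, in the worst case over $\mu\in[0,1]^K$.

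**Additional notations and terminologies.** Let
$$\Theta=\sum\nolimits_j\theta_j,\qquad \omega=\max\nolimits_j\omega_j,\qquad H=1+\log K .$$
A *slot* is an agent together with one of its decision rounds. In any $W\ge\omega$ consecutive rounds, agent $j$ has at least $\theta_jW/2$ slots. Logarithms are natural unless a base is shown. The letters $c,C$ denote positive universal constants that may change between occurrences, and $\asymp$ denotes equality up to such constants.

**Definition 1.** A *$\kappa$-plan* consists of

- weights $w_j(i)\ge0$, equal to zero for $i\notin\mathcal K_j$, with $\sum_iw_j(i)\le1$ for every $j$, and
- heights $h_i\in[1,H]$ with $\sum_ie^{-h_i}\le1$,

such that
$$r_i(u):=\sum\nolimits_j\theta_j\min\{1,e^uw_j(i)\}\ \ge\ u/\kappa\qquad\text{for all } i\in\mathcal K,\ u\in[1,h_i].\tag{1}$$

Intuitively, $u$ measures the evidence in favor of arm $i$, and $r_i(u)$ is the rate at which the system can afford to observe an arm with that much evidence. The height $h_i$ is the evidence needed for everyone to trust the arm.

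## 3 Algorithm Design

`Relay-LCB` takes a $\kappa$-plan and a growth factor $\sigma\ge2$. It runs in phases of increasing accuracy, each with two stages. Like `AAE-LCB` [14], it combines arm elimination with lower confidence bounds. The elimination and the use of summable losses follow [6], and the confidence levels are tuned in the spirit of [2, 3].

Observations are collected in windows of predetermined length. After each window, the agents pull a *default arm* for $D$ rounds, so that they all begin the next window with the same information. Observations from default pulls are discarded.

### 3.1 Stage 1: Eliminating arms

Equation (1) at $u=1$ gives $\sum_j\theta_jw_j(i)\ge1/(e\kappa)$. Hence, in a window of $\lceil2e\kappa n\rceil+\omega$ rounds, every set $S$ of arms has at least $n|S|$ slots able to observe one of its members. By Hall's theorem, we can assign to each arm $n$ slots able to observe it, with no slot used twice. Fix such an assignment in advance.

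A *survey of size $n$* of a set $S$ uses this window. A slot assigned to an arm of $S$ pulls that arm, and all other slots pull the default arm. Stage 1 uses two surveys to update a leader $y_\ell$ and a candidate set $\mathcal C_\ell$.

---
**Algorithm 1** `Relay-LCB`

1. **Initialization:** $\mathcal C_0=\mathcal K$, $y_0=z_0=1$, and an integer $F\ge0$.
2. **for** $\ell=0,\dots,F$, with $\varepsilon_\ell=2^{-\ell}$ and $m_\ell=(1+2(F-\ell))/\varepsilon_\ell^2$, **do**
   - *Stage 1.* Survey $\mathcal C_\ell$ with size $m_\ell$ and default $y_\ell$. Let $y_{\ell+1}$ be whichever of $y_\ell,z_\ell$ has the larger empirical mean.
   - Repeat the survey to obtain fresh empirical means $Y(i)$. Set $\tau=Y(y_{\ell+1})$ and $\mathcal C_{\ell+1}=\{i\in\mathcal C_\ell:Y(i)\ge\tau-\varepsilon_\ell\}$.
   - *Stage 2.* Set $z_{\ell+1}=\texttt{Relay}(\mathcal C_{\ell+1},y_{\ell+1},\tau,\varepsilon_\ell)$.
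3. Pull $y_{F+1}$ from then on. The run is cut off at round $T$.
---

### 3.2 Stage 2: Finding a challenger

The routine $\texttt{Relay}(S,y,\tau,\varepsilon)$ uses $y\in S$ as its default arm and has levels $s=0,\dots,L$. Set
$$L=\Big\lceil\frac{\log H}{\log\sigma}\Big\rceil,\qquad N=1000H,\qquad u_s=\sigma^s\log N,\qquad n_s=\lceil2u_s/\varepsilon^2\rceil,$$
and note that $u_L\ge H$. Define
$$p^s_j(i)=\min\{1,e^{u_s}w_j(i)\},\qquad \pi_i^s(j)=\theta_jp_j^s(i)/r_i(u_s).$$
Thus $\pi^s_i$ is a distribution on agents. For a set $B$ of arms, write $p_j^s(B)=\sum_{i\in B}p_j^s(i)$, which is at most $e^{u_s}$.

At level $s$ there is a set $S_s$ of survivors. Each survivor has an empirical mean $X_s(i)$ of $n_s$ fresh observations. Level $0$ is obtained by surveying $S_0=S$.

To pass from level $s<L$ to level $s+1$, rank the survivors with $X_s(i)\ge\tau$ by decreasing $X_s(i)$, breaking ties by index. Then open a window of
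$$W=\lceil128\sigma\kappa/\varepsilon^2\rceil+\omega$$
rounds. In each of its slots, agent $j$ goes down the ranking, accepts each arm $i$ independently with probability $p_j^s(i)$, and *selects* and pulls the first arm it accepts. If it accepts none, it pulls $y$. The arms selected at least $n_{s+1}$ times form $S_{s+1}$, and their first $n_{s+1}$ such observations give $X_{s+1}$.

A slightly worse arm can displace the best survivor at each level. Guarding against this with accuracy $\varepsilon/L$ would cost a factor $L$ in regret, which is too much to match the lower bound. We use the fact that a substantial loss requires many nearly optimal competitors, and that these can be certified together. There are two kinds of *certificate*.

- **Single.** A survivor $i\in S_s$ with $h_i\le u_s$ gives a certificate with value $X_s(i)$ and representative $i$.
- **Pooled.** For real $x$, let $B_{s,x}=\{k\in S_s:X_s(k)\ge x\}$, and call agent $j$ *rich* if $p_j^s(B_{s,x})\ge N$. If the rich agents have $\pi_i^s$-mass at least $1/4$ for an arm $i$, then $(s,i,x)$ is a certificate with value $x$. To draw its representative, draw $j$ from $\pi_i^s$ conditioned on being rich, and then draw $k\in B_{s,x}$ with probability proportional to $p_j^s(k)$.

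The value minus $\varepsilon$ serves as a lower confidence bound on the representative. `Relay` returns the representative of a certificate of largest value, or $y$ if there is no certificate.

## 4 Regret Results

We first state the lower and upper bounds and then combine them.

**Theorem 1 (Regret Lower Bound with Delay).** *There is a universal $c>0$ with the following property. For every $K\ge3$ there is a system with $K$ arms and at most $3K$ agents, all with $\omega_j=1$, such that whenever $a\ge1$ and $\log(2a)\le c\log\log K$, some $D\ge1$ and $T$ satisfy*
$$R_D(T)\ \ge\ a\,R_0(T)+c\,\frac{\log\log K}{\log(2a)}\,\Theta D .$$

**Theorem 2 (Regret Upper Bound for Every System).** *For every system, all $D\ge0$ and $T\ge1$, and every $\sigma\ge2$, with $L=\lceil\log H/\log\sigma\rceil$,*
$$R_D(T)\ \le\ C\Big(\sqrt{L\sigma}\;R_0(T)+L\,\Theta\,(D+\omega)\Big).$$

For example, when $D\ge\omega$, taking $\sigma=\max\{2,H\}$ gives a delay term $O(\Theta D)$ at the cost of a factor $O(\sqrt{\log K})$ on $R_0(T)$.

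**Corollary 1.** *Let $K$ be sufficiently large, and range over all systems with $K$ arms, all $D\ge\omega$ and all $T$. Then*
$$\sup\frac{R_D(T)}{R_0(T)+\Theta D}\ \asymp\ \frac{\log\log K}{\log\log\log K}.$$
*Moreover, for $\log\log K\le a\le(\log K)^c$, the least $b$ such that $R_D(T)\le aR_0(T)+b\,\Theta D$ throughout this range satisfies $b\asymp\log\log K/\log a$.*

*Proof.* Apply Theorem 2 with $\sigma=\sqrt a$. Then $L=O(\log\log K/\log a)$, and $C\sqrt{L\sigma}=O(a^{3/4})$ is at most $a$ for large $K$. Together with Theorem 1, this proves the second claim. For the first claim, use the same estimates and Theorem 1 with $a=\log\log K$. ∎

The theorems rest on two lemmas, whose proofs are in Appendix A.

**Lemma 1.** *If $T\ge\omega$ and $R_0(T)\le\Theta T/32000$, then the system has a $\kappa$-plan with $\Theta\sqrt{\kappa T}\le C\,R_0(T)$.*

**Lemma 2.** *Given a $\kappa$-plan, any $\sigma\ge2$ and any $D\ge0$, `Relay-LCB` with a suitable $F$ has regret at most*
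$$C\,\Theta\big(\sqrt{L\sigma\kappa T}+L(D+\omega)\big)$$
*on every instance.*

### 4.1 A Proof for Theorem 1

Let $\lambda=\lfloor\log_2\log_2K\rfloor$ and $G_k=2^{2^k}$. The system has layers $k=0,\dots,\lambda$. In layer $k$, cut the arms into consecutive blocks of size $G_k$, the last of which may be shorter. Each block is the local set of $2^k$ agents with $\omega_j=1$. The number of agents is $\Theta$, and
$$K/2\le\Theta\le2K\sum\nolimits_k2^k/G_k\le3K .$$
By taking $c$ small, we may assume $\lambda\ge4$. The proof has three steps.

*Step 1: the system learns quickly without delay.* Give each layer-$k$ agent weight $1/G_k$ on its local arms, and put $h_i=H$. For $u\in[1,H]$, let $k\le\lambda$ be the largest index with $2^k\le u$. Since $H\le2^{\lambda+2}$, we have $2^k\ge u/4$. Since $G_k\le e^u$, layer $k$ contributes $2^k$ to $r_i(u)$. This is therefore a $4$-plan, and Lemma 2 with $\sigma=2$ and $D=0$ gives
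$$R_0(T)\le C\,\Theta\big(\sqrt{\lambda T}+\lambda\big).\tag{2}$$

*Step 2: with delay, the search climbs few layers at a time.* Fix an integer $d\in[4,\lambda]$, and set $D=2^{d-4}$ and $B=\lfloor\lambda/d\rfloor$. We show that
$$R_D(T)\ge B\,\Theta D/8\qquad\text{for all }T\ge BD.\tag{3}$$

Fix an algorithm. Draw the rewards in advance, with one independent entry for each slot and arm. Under $\mathbb P_0$, all means are $1/2$. Under $\mathbb P_i$, for $i\le G_\lambda$, the mean of arm $i$ is raised to $3/4$. *Epoch* $s\in\{1,\dots,B\}$ consists of rounds $(s-1)D+1,\dots,sD$.

Consider a slot in epoch $s$ whose agent has $i$ as a local arm. Call it *regular* if the agent's layer is below $sd$, and *premature* otherwise. Let $E_s(i)$ be the event that no premature slot in epochs $1,\dots,s$ pulls $i$, with $E_0(i)$ the sure event. The number of regular slots before epoch $s$ is at most
$$D\sum_{s'=1}^{s-1}2^{s'd}\le 2D\,2^{(s-1)d}=2^{sd}/8 .$$

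Let $V$ be the intersection of $E_{s-1}(i)$ with an event of either of the following types.

- **Type I:** a given agent of layer at least $sd$, to which $i$ is local, pulls $i$ at some time in epoch $s$.
- **Type II:** a given agent, to which $i$ is not local, pulls $i$ in a given round of epoch $s$.

We claim that $V$ depends on the entries of arm $i$ only through the regular slots before epoch $s$. To decide $V$, run the first $s-1$ epochs, and stop if a premature slot chooses $i$. This reads only regular entries of arm $i$. In epoch $s$, the given agent learns nothing about the other agents' observations from that epoch. We can therefore run it alone, and the event is decided before it observes arm $i$. This proves the claim.

Each entry has likelihood ratio at most $3/2$, so
$$\mathbb P_i(V)\le(3/2)^{2^{sd}/8}\,\mathbb P_0(V)\le G_{sd}^{1/8}\,\mathbb P_0(V).\tag{4}$$

Now average over $i$ uniform in $\{1,\dots,G_\lambda\}$, a union of full blocks in every layer. The agents of a layer-$k$ block make $2^kD$ pulls per epoch. Under $\mathbb P_0$, the layer-$k$ agents to which $i$ is local therefore pull it at most $2^kD/G_k$ times per epoch on average.

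If $E_B(i)$ fails, then a Type-I event $V$ occurs for some epoch $s$ and some layer $k\ge sd$. For each $k$ there are at most $k$ such epochs, and $D\le2^k/16$. By (4),
$$\frac1{G_\lambda}\sum_i\mathbb P_i\big(E_B(i)^c\big)\le\sum_{k\ge4}\frac{k\,4^k}{16\,G_k^{7/8}}\le\frac1{200}.$$

Next fix a slot in the first $B$ epochs. By (4) for Type II, the average probability that $E_B(i)$ holds and this slot pulls $i$ as a non-local arm is at most $G_\lambda^{-7/8}\le2^{-14}$. Finally, the fraction of agents to which $i$ is local is at most $2^{\lambda+1}/\Theta\le2^{\lambda+2}/G_\lambda\le2^{-10}$.

Adding the three bounds, we find an $i$ such that, under $\mathbb P_i$, arm $i$ receives in expectation less than half of the $B\Theta D$ pulls in these epochs. Every other pull costs $1/4$, which proves (3).

*Step 3: choosing the delay.* Take $T=BD$. Since $B\ge\lambda/(2d)$, we have $\lambda/T\le32d\,2^{-d}$. Hence (2) gives
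$$R_0(T)\le C_1\,2^{-d/4}\,\Theta T$$
for a universal $C_1$. Let $d\ge4$ be the least integer with $aC_12^{-d/4}\le1/16$. Then $d\le C\log(2a)$, so $d\le\lambda$ if $c$ is small enough. By (3),
$$R_D(T)\ge\frac{\Theta T}{8}\ge aR_0(T)+\frac{B\,\Theta D}{16}\ge aR_0(T)+\frac{\lambda}{32d}\,\Theta D .$$
This is the claimed bound. ∎

### 4.2 A Proof for Theorem 2

We always have $R_D(T)\le\Theta T$. This suffices if $T<\omega$ or $R_0(T)>\Theta T/32000$. Otherwise, apply Lemma 2 to the plan given by Lemma 1. ∎

## 5 Conclusion and Future Directions

Constrained feedback can force a system to wait for many communication delays in a row. For $D\ge\omega$, we determined the resulting worst-case factor up to constants.

Three questions remain. First, for constant $a$, Theorem 1 gives $b=\Omega(\log\log K)$, whereas Theorem 2 attains this $b$ only with $a$ of order $\sqrt{\log\log K}$. Second, our results are minimax, and the separation in Theorem 1 occurs at a horizon of $O(D\log\log K)$ rounds. We do not give a gap-dependent counterpart. Third, `Relay-LCB` needs to know the system, the delay and the horizon, which `AAE-LCB` does not. It is open whether Theorem 2 can be attained without this knowledge.

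## A Supplementary Proofs and Analysis

### A.1 A Proof for Lemma 1

We read a plan off a good delay-free algorithm, using a change of measure in the manner of [9].

Let $R=2R_0(T)$, which is positive because the first pull is made without information. Fix a delay-free algorithm with worst-case regret at most $R$. The total number $Q$ of slots lies in $[\Theta T/2,\Theta T]$. Set $\varepsilon=1000R/Q$, so that $\varepsilon\le1/8$.

*The plan.* For $k\in\{1,2\}$, let $\nu_k$ be the instance in which arm $k$ has mean $1/2+\varepsilon$ and all other arms have mean $1/2$. The *reference instance* of arm $i$ is $\nu_1$ if $i\ne1$, and $\nu_2$ if $i=1$. Under this instance, let $f_j(i)$ be the expected fraction of agent $j$'s pulls that go to $i$, and let $q_i$ be the expected fraction of all pulls that go to $i$. There are two reference instances, and arm $i$ has gap $\varepsilon$ in its own, so
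$$\sum\nolimits_if_j(i)\le2,\qquad\sum\nolimits_iq_i\le\frac{2R}{\varepsilon Q}=\frac1{500}.$$
Put $w_j(i)=f_j(i)/2$ for $i\in\mathcal K_j$, and define $h_i$ by
$$e^{1-h_i}=\max\{1/K,\ 500q_i\}.$$
Then $h_i\in[1,H]$ and $\sum_ie^{-h_i}\le2/e$. It remains to verify (1).

*Change of measure.* Fix $i$ and $u\in[1,h_i]$, and let $m=\lfloor u/(16\varepsilon^2)\rfloor\ge u/(32\varepsilon^2)$. Let $\mathbb P$ denote the reference instance of $i$, and let $\mathbb P'$ denote the same instance with $\mu(i)$ raised to $1/2+2\varepsilon$. Order the slots by round and then by agent. Let successive observations of each arm read successive entries of an i.i.d. tape for that arm.

The likelihood ratio $\Lambda$ of the first $m$ entries of tape $i$ satisfies $\mathbb E'\Lambda=(1+16\varepsilon^2)^m\le e^u$. Hence $G=\{\Lambda\le8e^u\}$ has $\mathbb P'(G)\ge7/8$. If $Z\ge0$ depends on tape $i$ only through these entries, then
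$$\mathbb E'[Z\mathbf 1_G]\le8e^u\,\mathbb EZ.\tag{5}$$

Apply (5) to the event that arm $i$ is pulled more than $Q/2$ times but observed fewer than $m$ times. This event has $\mathbb P$-probability at most $2q_i$. Its intersection with $G$ therefore has $\mathbb P'$-probability at most $16e^uq_i\le16e/500\le1/8$. By the regret bound, the $\mathbb P'$-probability that $i$ is pulled at most $Q/2$ times is at most $2R/(\varepsilon Q)=1/500$. Thus, with $\mathbb P'$-probability at least $1/2$, the event $G$ holds and $i$ is observed at least $m$ times.

Let $O_j$ count how many of the first $m$ observations of $i$ are made by agent $j$. We have $O_j\le\theta_jT$ and $\mathbb EO_j\le2w_j(i)\theta_jT$. Applying (5) to $O_j$ gives
$$\frac m2\le\sum_j\mathbb E'[O_j\mathbf 1_G]\le T\sum_j\theta_j\min\{1,16e^uw_j(i)\}\le16\,T\,r_i(u).$$
So (1) holds with $\kappa=1024\,T\varepsilon^2$, and $\Theta\sqrt{\kappa T}=32\,\Theta T\varepsilon\le CR_0(T)$. ∎

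### A.2 Analysis of `Relay`

**Lemma 3.** *Fix $S$, $y\in S$, $\tau$ and $\varepsilon\in(0,1]$, and let $v=\max_{i\in S}\mu(i)$.*

*(a) `Relay` lasts at most $C(L\sigma\kappa/\varepsilon^2+L(D+\omega))$ rounds.*

*(b) In every slot after its opening survey, the expected mean of the pulled arm is at least $\min\{\mu(y),\tau\}-2\varepsilon$.*

*(c) If $v\ge\tau+8\varepsilon$, then with probability at least $7/8$ the returned arm has mean at least $v-11\varepsilon$.*

*Proof.* Part (a) follows from the window lengths and from $u_0=\log N\le C+L\log\sigma\le CL\sigma$.

For the other parts, fix a level $s$ and drop the superscript $s$. Choices within a window do not depend on that window's observations. Conditionally on the history that determines $S_s$, the variables $X_s(k)$ are therefore independent averages of $n_s$ samples. By Hoeffding's inequality, for $x\ge0$,
$$\Pr\big(X_s(k)-\mu(k)\ge x\big)\le e^{-4u_sx^2/\varepsilon^2},\tag{6}$$
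and the same bound holds for the lower tail.

For (b), consider an arm $k$ with $x=\tau-\mu(k)\ge\varepsilon$. In the window following level $s$, a slot of agent $j$ selects $k$ with probability at most $p_j(k)e^{-4u_sx^2/\varepsilon^2}$. Since $xe^{-4u_sx^2/\varepsilon^2}\le\varepsilon e^{-4u_s}$, all such arms together contribute at most $\varepsilon$ to the expected shortfall below $\tau$. Any other pull is of $y$ or of an arm with mean at least $\tau-\varepsilon$. This proves (b).

We prove (c) in three steps.

*Step 1: certificates are reliable.* Call $k\in S_s$ *misjudged* if $|X_s(k)-\mu(k)|>\varepsilon$, and let $U$ be the set of misjudged arms. Call agent $j$ *unreliable* if $p_j(U)>N/100$. Consider two events:

- **(E1)** No arm $k\in U$ has $h_k\le u_s$.
- **(E2)** For every arm $i$, the unreliable agents have $\pi_i$-mass at most $1/100$.

At most $e^{u_s}$ arms have $h_k\le u_s$, so (E1) fails with probability at most $2e^{-3u_s}\le2N^{-3}$.

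The variable $p_j(U)$ is a sum of independent terms in $[0,1]$, and its mean is at most $2e^{-3u_s}\le1$. Hence $\mathbb Ee^{p_j(U)}\le e^{e-1}\le6$, and agent $j$ is unreliable with probability at most $6e^{-10H}$. By Markov's inequality and a union bound over arms, (E2) fails with probability at most $600Ke^{-10H}\le1/N$.

Suppose both events hold at all levels. Then the representative of a single certificate is not misjudged. That of a pooled certificate is misjudged with probability at most $4/100+1/100$ over its two draws. In either case, a certificate of value $x$ yields an arm of mean at least $x-\varepsilon$ with probability at least $0.95$.

*Step 2: each level certifies a good arm or passes one on.* Let $v_s=\max_{k\in S_s}\mu(k)$ and $\delta_s=\varepsilon\sigma^{-s/2}$, and suppose that $v_s\ge\tau+\varepsilon$. Define
$$A=\{k\in S_s:\mu(k)\ge v_s-2\delta_s\},\qquad A'=\{k\in S_s:\mu(k)\ge v_s-2\varepsilon\}.$$
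Let $i$ maximize $X_s$ over $A$, with ties broken as in the ranking. Applying (6) to the best survivor shows that, except with probability $N^{-4}$,
$$X_s(i)\ge v_s-\delta_s\ge\tau.\tag{7}$$
Both $i$ and the event (7) are determined by the observations of arms in $A$. Assume (7), and call agent $j$ *crowded* if $p_j(A')\ge2N$.

*Case I: $h_i\le u_s$.* Arm $i$ gives a single certificate of value at least $v_s-\varepsilon$. This case always applies when $s=L$.

*Case II: $h_i>u_s$ and the crowded agents have $\pi_i$-mass at least $1/2$.* Under (E2), the agents that are crowded and not unreliable have mass at least $1/4$. Each of them has $p_j(A'\setminus U)\ge N$, and $A'\setminus U\subseteq B_{s,v_s-3\varepsilon}$. Hence there is a pooled certificate of value $v_s-3\varepsilon$.

*Case III: neither of the above.* Condition on the observations of arms in $A$. Let $O$ be the set of arms ranked above $i$. Each $k\in O$ lies outside $A$ and has $X_s(k)\ge v_s-\delta_s$. This requires an upward deviation of at least $\delta_s$ if $k\in A'$, and of at least $\varepsilon$ otherwise. By (6), every agent $j$ that is not crowded satisfies
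$$\mathbb E\,p_j(O)\le2N\cdot N^{-4}+e^{u_s}e^{-4u_s}\le3N^{-3}.$$
These agents have $\pi_i$-mass above $1/2$. Two applications of Markov's inequality show that, except with probability $24N^{-3}$, the agents with $p_j(O)\le1/2$ have $\pi_i$-mass at least $1/4$.

Each slot of such an agent selects $i$ with probability at least $p_j(i)(1-p_j(O))\ge p_j(i)/2$. Given the ranking, the slots are independent. Since $u_s<h_i$, Equation (1) shows that the expected number of selections of $i$ is at least
$$\frac W2\cdot\frac12\cdot\frac{r_i(u_s)}4\ge\frac{Wu_s}{16\kappa}\ge\frac{8u_{s+1}}{\varepsilon^2}\ge2n_{s+1}.$$
By the Chernoff bound, $i\in S_{s+1}$ except with probability $e^{-u_{s+1}}\le N^{-2}$. When $i\in S_{s+1}$, we have $v_{s+1}\ge v_s-2\delta_s$.

*Step 3: combining the levels.* The failure probabilities of (E1), (E2), (7) and Case III total at most $2/N$ per level. There are $L+1\le3H$ levels, so with probability at least $0.994$ none of these failures occurs.

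In that event, up to and including the first level at which Case I or II applies,
$$v_s\ge v-2\sum\nolimits_{s'\ge0}\delta_{s'}\ge v-7\varepsilon\ge\tau+\varepsilon .$$
So the hypothesis of Step 2 is maintained, and by level $L$ there is a certificate of value at least $v-10\varepsilon$. Step 1 now gives (c), because $0.994\cdot0.95>7/8$. ∎

### A.3 A Proof for Lemma 2

If $L\sigma\kappa>T$, the trivial bound $\Theta T$ suffices. Otherwise, let $F$ be the largest integer with $\varepsilon_F\ge\sqrt{L\sigma\kappa/T}$. We analyze the phases as if they all finish, since cutting off the run only lowers the regret.

For two distinct arms in a survey of size $m_\ell$, the difference of their empirical means exceeds its expectation by $x$ or more with probability at most $e^{-m_\ell x^2}$. We use this repeatedly, together with
$$\sup\nolimits_{x\ge0}\,xe^{-m_\ell x^2}\le\varepsilon_\ell.\tag{8}$$

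*The candidate set retains a good arm.* Let $\mu^*_\ell$ be the largest mean in $\mathcal C_\ell$. Condition on the history before the second survey of phase $\ell$, and put $x=\mu^*_\ell-\mu(y_{\ell+1})$. The leader $y_{\ell+1}$ always survives, and a best candidate is eliminated with probability at most $e^{-m_\ell(x+\varepsilon_\ell)^2}$. By (8),
$$\mathbb E[\mu^*_\ell-\mu^*_{\ell+1}]\le\varepsilon_\ell e^{-2(F-\ell)}=\varepsilon_F(2/e^2)^{F-\ell}.$$
Summing over phases gives, for all $\ell$,
$$\mathbb E[\mu^*-\mu^*_\ell]\le2\varepsilon_F.\tag{9}$$

An arm whose mean is $\varepsilon_\ell+x$ below the leader's, with $x\ge0$, survives with probability at most $e^{-m_\ell x^2}$. Hence every fixed arm $k$ satisfies
$$\mathbb E\big[(\mu(y_{\ell+1})-\mu(k))_+\,\mathbf 1\{k\in\mathcal C_{\ell+1}\}\big]\le2\varepsilon_\ell.\tag{10}$$

*The leader improves.* Let
$$g_\ell=\mathbb E[\mu^*-\mu(y_\ell)],\qquad g'_\ell=\mathbb E\big[\mu^*-\max\{\mu(y_\ell),\mu(z_\ell)\}\big].$$
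Both $y_\ell$ and $z_\ell$ belong to $\mathcal C_\ell$, so the first survey and (8) give $g_{\ell+1}\le g_\ell'+\varepsilon_\ell$.

Now condition on the inputs of `Relay` in phase $\ell$. If $\mu^*_{\ell+1}\ge\tau+8\varepsilon_\ell$, then Lemma 3(c) applies, and on its failure event we still have the arm $y_{\ell+1}$. Otherwise, $\mu^*_{\ell+1}-\mu(y_{\ell+1})\le8\varepsilon_\ell+|\tau-\mu(y_{\ell+1})|$. Using $\mathbb E|\tau-\mu(y_{\ell+1})|\le\varepsilon_\ell$ and (9), we obtain
$$g'_{\ell+1}\le2\varepsilon_F+12\varepsilon_\ell+g_{\ell+1}/8\le15\varepsilon_\ell+g'_\ell/8 .$$
Since $g'_0\le1$, induction gives $g'_\ell\le40\varepsilon_\ell$ and $g_{\ell+1}\le41\varepsilon_\ell$.

*Summing the regret.* Every slot in phase $\ell$ has expected regret at most $C\varepsilon_\ell$. This is trivial for $\ell=0$. For later phases, a slot in a survey or its waiting period pulls either the default leader or a preassigned arm that is still a candidate, so the claim follows from (10) and the bounds on $g_\ell$ and $g_{\ell+1}$. For the remaining slots it follows from Lemma 3(b). After phase $F$, each slot has expected regret at most $41\varepsilon_F$.

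By Lemma 3(a) and the length of a survey, phase $\ell$ lasts a deterministic number of rounds, at most
$$C\big((L\sigma+F-\ell)\kappa/\varepsilon_\ell^2+L(D+\omega)\big).$$
Any $t$ consecutive rounds contain at most $\Theta(t+\omega)$ slots, and the whole run contains at most $\Theta T$. The regret is therefore at most
$$C\Theta\Big(\sum_{\ell=0}^F\Big[\frac{(L\sigma+F-\ell)\kappa}{\varepsilon_\ell}+\varepsilon_\ell L(D+\omega)\Big]+\varepsilon_FT\Big)\le C\Theta\Big(\frac{L\sigma\kappa}{\varepsilon_F}+L(D+\omega)+\varepsilon_FT\Big).$$
Since $\varepsilon_F\asymp\sqrt{L\sigma\kappa/T}$, the lemma follows. ∎
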